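\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A short hardness proof for robust optimization\\ with belief functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear program whose cost vector belongs to a finite scenario set is considered. The knowledge about the scenarios is given by a belief function, and solutions are compared by the generalized Hurwicz criterion. Goerigk, Guillaume, Kasperski and Zieli\'nski proved that this problem is NP-hard for every pessimism-optimism degree $\alpha\in[0,1)$. In this paper, their theorem is derived from a single identity, by a direct reduction from the independent set problem. The reduction uses one focal set of size three per edge, in place of an exponential family of large focal sets. For $\alpha\in[1/2,1)$, the size three is best possible unless P=NP.
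\end{abstract}
\noindent\textbf{Keywords}: belief function, Hurwicz criterion, linear programming, computational complexity

\section{Introduction}

The subject of this paper is the linear programming problem
\begin{equation}
\label{lp}
\begin{array}{ll}
\min & \pmb{c}^T\pmb{x}\\
& \pmb{x}\in\mathbb{X},
\end{array}
\end{equation}
where $\mathbb{X}\subseteq[0,1]^n$ is a nonempty polytope, given by linear constraints, and $\pmb{c}$ is only known to be one of finitely many scenarios. A belief function on the scenarios determines an upper and a lower expected cost of each solution. The \emph{generalized Hurwicz criterion} combines them with weights $\alpha$ and $1-\alpha$ (see, e.g.,~\cite{D19}). The problem of minimizing it is called \emph{robust optimization with belief functions} (ROBF). For $\alpha=1$ and explicitly listed focal sets, ROBF is again a linear program. The main theorem of Goerigk, Guillaume, Kasperski and Zieli\'nski~\cite[Theorem~1]{GGKZ23} states that ROBF is NP-hard for every $\alpha\in[0,1)$. As reported there, it strengthens an earlier result from~\cite{GKZ21}.

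The proof in~\cite{GGKZ23}, which is the only one we know of, starts from the minimum satisfiability problem (\textsc{MINSAT}). The instance is padded to $2r$ clauses, where $r$ is the threshold. Then $3r$ scenarios are built, and the mass is spread evenly over all their subsets of size $2r+1$. There are exponentially many such subsets, so a separate counting argument is used to express the criterion by two ordered weighted averages (OWA) with binomial weights. The same encoding of \textsc{MINSAT} is applied to the OWA criterion in~\cite{BGKZ23}.

We give a proof that needs no padding, no counting and no OWA operators. Its only external ingredient is the NP-completeness of the independent set problem. Vertices become variables, edges become focal sets, and the criterion is an increasing affine function of the sum of $\min\{x_i,x_j\}$ over the edges. The conclusion is also stronger, because the focal sets have size three and are listed explicitly. The reduction in~\cite{GGKZ23} is polynomial only if the mass function may be encoded implicitly.

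Two ideas in the proof are borrowed. Making the upper expected cost constant by adding a dominating scenario comes from~\cite{GGKZ23}. Expressing complementarity conditions by a sum of minima is a standard device of concave minimization (see, e.g., Mangasarian~\cite{M97}). On a graph, it gives a piecewise linear analogue of the quadratic form of Motzkin and Straus~\cite{MS65}. It is also known that sums of minima of convex functions are hard to minimize in general (see, e.g.,~\cite{LJ16}). Our contribution is the observation that the focal sets themselves can carry the hard instance, so that the polytope and the scenarios need not depend on its edges at all.

Section~\ref{secrob} defines the ROBF problem. Section~\ref{seccompl} contains the whole proof of the theorem, together with the inapproximability result for $\alpha=0$. Section~\ref{secspec} is not needed for that proof. It adapts the reduction to two restricted classes of mass functions.

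\section{Belief functions and the ROBF problem}
\label{secrob}

We keep the notation of~\cite{GGKZ23} and write $[K]=\{1,\dots,K\}$. Let $\pmb{c}_1,\dots,\pmb{c}_K\in\mathbb{R}^n_+$ be the \emph{scenarios}. A \emph{mass function} assigns a number $m(F)\geq 0$ to each nonempty $F\subseteq[K]$, and these numbers add up to~1. The sets of positive mass are the \emph{focal sets}. Their family is denoted by $\mathcal{F}$, and their largest cardinality by $z(\mathcal{F})$.

The \emph{belief} in an event $A\subseteq[K]$ is the total mass of the focal sets contained in $A$~\cite{S76}. Consider the probability distributions under which every event has probability at least its belief. The largest and the smallest expected cost of $\pmb{x}$ over these distributions are, respectively,
$$\sum_{F\in\mathcal{F}}m(F)\max_{k\in F}\pmb{c}_k^T\pmb{x}
\qquad\text{and}\qquad
\sum_{F\in\mathcal{F}}m(F)\min_{k\in F}\pmb{c}_k^T\pmb{x}$$
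(see, e.g.,~\cite{D19}). For a fixed $\alpha\in[0,1]$, this leads to the problem
\begin{equation}
\label{robf}
(\text{ROBF})\qquad
\min_{\pmb{x}\in\mathbb{X}}\;{\rm H}_\alpha(\pmb{x})=\sum_{F\in\mathcal{F}}m(F)\left(\alpha\max_{k\in F}\pmb{c}_k^T\pmb{x}+(1-\alpha)\min_{k\in F}\pmb{c}_k^T\pmb{x}\right).
\end{equation}
This is problem~(10) of~\cite{GGKZ23} with the linear cost function $f(\pmb{x},\pmb{c})=\pmb{c}^T\pmb{x}$. Only the definition~(\ref{robf}) is used below.

\section{Computational complexity of the ROBF problem}
\label{seccompl}

An instance of \textsc{Independent Set} consists of a simple graph $G=([n],E)$ with $E\neq\emptyset$ and an integer $r\in[n]$. The question is whether $G$ has an \emph{independent set}, i.e.\ a set of pairwise nonadjacent vertices, of size at least $r$. This problem is NP-complete~\cite[problem GT20]{GJ79}.

\begin{thm}
\label{main}
For every $\alpha\in[0,1)$, the problem~(\ref{robf}) over a polytope $\mathbb{X}\subseteq[0,1]^n$ is strongly NP-hard. This holds even if the scenarios are 0-1 vectors and the focal sets are listed explicitly, have equal masses and have three elements each.
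\end{thm}
\begin{proof}
Given an instance $(G,r)$ of \textsc{Independent Set}, put
$$\mathbb{X}=\{\pmb{x}\in[0,1]^n: x_1+\dots+x_n=r\}.$$
Let $\pmb{c}_1,\dots,\pmb{c}_n$ be the unit vectors and let $\pmb{c}_{n+1}=(1,\dots,1)$. For each edge $\{i,j\}\in E$, give the set $\{i,j,n+1\}$ the mass $1/|E|$. This takes polynomial time, even if numbers are written in unary.

The costs of $\pmb{x}\in\mathbb{X}$ in the focal set $\{i,j,n+1\}$ are $x_i$, $x_j$ and $r$, where $x_i,x_j\leq r$. Therefore
\begin{equation}
\label{key}
{\rm H}_\alpha(\pmb{x})=\alpha r+\frac{1-\alpha}{|E|}\sum_{\{i,j\}\in E}\min\{x_i,x_j\}.
\end{equation}
As $\alpha<1$, we get ${\rm H}_\alpha(\pmb{x})\geq\alpha r$, with equality exactly when the support $\{i: x_i>0\}$ of $\pmb{x}$ is independent. The support of any $\pmb{x}\in\mathbb{X}$ has at least $r$ elements, since the coordinates are at most~1 and add up to~$r$. Conversely, any independent set of size $r$ is the support of its characteristic vector, which lies in $\mathbb{X}$. Hence the optimal value is $\alpha r$ if and only if $G$ has an independent set of size at least~$r$.
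\end{proof}

The constructed instance does not depend on $\alpha$, and the answer for $(G,r)$ can be read from the support of any optimal solution. In particular, $\alpha$ need not be rational.

As an example, take $n=4$, $r=2$ and the edges $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{3,4\}$. The focal sets are $\{1,2,5\}$, $\{1,3,5\}$, $\{2,3,5\}$ and $\{3,4,5\}$, each of mass $1/4$. The solution $(1,0,0,1)$ has an independent support and the value $2\alpha$. The solution $(\frac12,\frac12,0,1)$ pays for the edge $\{1,2\}$ and has the value $2\alpha+(1-\alpha)/8$.

The reduction also gives~\cite[Corollary~1]{GGKZ23}, under the restrictions of Theorem~\ref{main}.

\begin{cor}
Unless P=NP, no polynomial-time algorithm approximates~(\ref{robf}) with $\alpha=0$ within any finite ratio.
\end{cor}
\begin{proof}
For $\alpha=0$, the optimal value above is~0 exactly for the yes-instances. An algorithm with a finite ratio would thus return a solution of value~0 for these instances and for no others.
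\end{proof}

The comment following~\cite[Theorem~2]{GGKZ23} asserts polynomial solvability when $z(\mathcal{F})$ is bounded by a constant. The method given there solves up to $z(\mathcal{F})^{|\mathcal{F}|}$ linear programs. By Theorem~\ref{main}, unless P=NP, that comment must be read with a restriction on the number of focal sets as well.

\section{Special cases of the ROBF problem}
\label{secspec}

We first determine when focal sets of size two are enough for hardness.

\begin{prop}
\label{pairs}
For every $\alpha\in[0,1/2)$, the problem~(\ref{robf}) is strongly NP-hard even if $z(\mathcal{F})=2$.
\end{prop}
\begin{proof}
Keep $\mathbb{X}$ and $\pmb{c}_1,\dots,\pmb{c}_n$ from the proof of Theorem~\ref{main}, but let $\pmb{c}_{n+1}=\pmb{0}$. Let $d_i$ be the degree of vertex $i$ and put $N=n^2-|E|$. Give each edge $\{i,j\}$ the mass $1/N$ and each pair $\{i,n+1\}$, $i\in[n]$, the mass $(n-d_i)/N$. The masses add up to~1, because $\sum_i d_i=2|E|$. The identity
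$$\alpha\max\{a,b\}+(1-\alpha)\min\{a,b\}=\alpha(a+b)+(1-2\alpha)\min\{a,b\}$$
yields
$$N\,{\rm H}_\alpha(\pmb{x})=\alpha\sum_{i\in[n]}d_ix_i+\alpha\sum_{i\in[n]}(n-d_i)x_i+(1-2\alpha)\sum_{\{i,j\}\in E}\min\{x_i,x_j\}.$$
The first two terms add up to the constant $\alpha nr$, and $1-2\alpha>0$. The argument following~(\ref{key}) now applies with the threshold $\alpha nr/N$.
\end{proof}

Together with the tractable cases found in~\cite[Propositions~2 and~3]{GGKZ23}, this gives a complete classification.

\begin{cor}
Fix a rational $\alpha\in[0,1]$ and an integer $z\geq1$. The problem~(\ref{robf}) with explicitly listed focal sets of size at most $z$ is polynomially solvable if $z=1$, if $\alpha=1$, or if $z=2$ and $\alpha\geq1/2$. In all other cases it is strongly NP-hard.
\end{cor}
\begin{proof}
In the three listed cases, the term of each focal set $F$ in~(\ref{robf}) is a maximum of $|F|$ linear functions, so the problem can be written as a linear program of polynomial size. This is clear if $|F|=1$ or $\alpha=1$. For a pair of costs $a,b$ and $\alpha\geq1/2$, the expression in parentheses in~(\ref{robf}) equals $\max\{\alpha a+(1-\alpha)b,\ \alpha b+(1-\alpha)a\}$. The other cases are covered by Theorem~\ref{main} and Proposition~\ref{pairs}.
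\end{proof}

The instances built in~\cite{GGKZ23} have two properties that the theorem stated there does not mention. The polytope is a product of segments, and the mass is uniform on all scenario subsets of one size. Hardness of this case can also be checked directly from~(\ref{robf}). The following argument is closer to the original one. It reflects the known correspondence between \textsc{MINSAT} and vertex covers~\cite{MR96}.

\begin{prop}
For every $\alpha\in[0,1)$, the problem~(\ref{robf}) is NP-hard if
$$\mathbb{X}=\{(\pmb{x},\pmb{y})\in[0,1]^{2n}: x_i+y_i=1,\ i\in[n]\}$$
and $m$ is uniform on all $l$-element subsets of $[K]$, where $m$ is specified in the input by $K$ and~$l$.
\end{prop}
\begin{proof}
Given $(G,r)$, let scenario $i\in[n]$ have the cost $y_i+\sum_{j:\{i,j\}\in E}x_j$, which lies in $[0,n]$. Add $r$ copies of the all-ones scenario, whose cost on $\mathbb{X}$ is $n$. Thus $K=n+r$, and we set $l=n+1$. Every focal set contains one of the copies, so its largest cost is $n$. Hence ${\rm H}_\alpha\geq\alpha n$, with equality exactly when every set of $n+1$ scenarios contains one of cost~0, that is, when at least $r$ scenarios have cost~0.

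If scenario $i$ has cost~0, then $i\in[n]$ and $x_i=1$, so the scenarios of all neighbors of $i$ have positive costs. The scenarios of cost~0 therefore form an independent set. Conversely, if $\pmb{x}$ is the characteristic vector of an independent set $S$, then every scenario $i\in S$ has cost~0. So the optimal value is $\alpha n$ if and only if $(G,r)$ is a yes-instance.
\end{proof}

\section{Conclusions}

The hardness of linear programming under the generalized Hurwicz criterion follows from the identity~(\ref{key}). One dominating scenario fixes the pessimistic part of the criterion, and the optimistic part tests whether the support of a solution is an independent set. The feasible set is the unit cube cut by one equation, so the deterministic problem~(\ref{lp}) is solved by sorting the costs. The difficulty comes from the mass function, and it is present for all $\alpha<1$ with focal sets of size three, and for all $\alpha<1/2$ with focal sets of size two.

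\end{document}
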